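# Error Bound and Sensitivity of Solution of Conic Programs beyond Symmetric Cones: A Barrier Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Udell reduced error bounds for strictly complementary conic programs to two geometric terms. They estimated these terms for LP, SOCP and SDP, and asked about other cones. We show that, for every proper cone, the main term is determined, up to the barrier parameter, by the Hessian of a self-concordant barrier along one ray. We deduce a local quadratic error bound under strict complementarity whenever the cone or its dual has a barrier with rational gradient. For hyperbolicity cones, their duals, and the copositive, completely positive and doubly nonnegative cones, we prove the quadratic bound on every bounded set. Finally, we improve the sensitivity estimate from $\delta^{1/2}$ to the sharp order $\delta^{3/4}$ when the dual solution is unique.

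## 1 Introduction

Let $\mathbf E$ and $\mathbf F$ be Euclidean spaces, and let $\mathcal K\subset\mathbf E$ be a proper cone: closed, convex, pointed, and with nonempty interior. For a linear map $\mathcal A:\mathbf E\to\mathbf F$ and vectors $b\in\mathbf F$, $c\in\mathbf E$, we study the program

$$\text{minimize }\langle c,x\rangle\quad\text{subject to }\mathcal Ax=b,\ x\in\mathcal K.\tag{P}$$

Write $\mathcal X_\star$ for its solution set and $p_\star$ for its value. We seek two kinds of estimates.

- **Error bound.** Let $\epsilon_{\rm opt}(x)=\langle c,x\rangle-p_\star$, let $x_+$ be the projection of $x$ onto $\mathcal K$, and let $x_-=x-x_+$. For $x$ in a bounded set, we want
$$\operatorname{dist}(x,\mathcal X_\star)^p\le c_1|\epsilon_{\rm opt}(x)|+c_2\|\mathcal Ax-b\|+c_3\|x_-\|.\tag{ERB}$$
- **Sensitivity of the solution.** Replace the data by $(\mathcal A',b',c')$, and let $\delta=\|\mathcal A'-\mathcal A\|+\|b'-b\|+\|c'-c\|$. For small $\delta$, we want every solution $x'$ of the new program to satisfy
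$$\operatorname{dist}(x',\mathcal X_\star)^{p'}\le C\delta.\tag{SSB}$$

The main theorem of Ding and Udell [DU20, Theorem 1] assumes dual strict complementarity and compactness of $\mathcal X_\star$. It bounds $\operatorname{dist}(x,\mathcal X_\star)$ by infeasibility terms and by
$$\operatorname{dist}(x_+,\mathcal V)\qquad\text{and}\qquad\operatorname{dist}(\mathcal P_{\mathcal V}x_+,\mathcal F),$$
where $\mathcal F$ is the face exposed by the optimal slack and $\mathcal V$ is its span. These two terms must then be estimated cone by cone. Ding and Udell obtain $p=p'=1$ for LP and $p=p'=2$ for SOCP and SDP. They ask whether the first term can be bounded for other cones, and they name the copositive, completely positive and doubly nonnegative cones.

**Our contribution.** We answer this question for all proper cones.

1. Theorem 1 replaces both terms by one explicit function of a barrier Hessian. The estimate is tight for every cone. Its constants are explicit without uniqueness or compactness of the solution set.
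2. Theorem 2 gives $p=2$ for every cone with a rational barrier, for the dual of every such cone, and for the three cones named above. Table 1 lists the hypotheses. Proposition 1 shows that the copositive and doubly nonnegative cones need strict complementarity on both sides.
3. Theorem 3 gives the sharp exponents $p'=2$, $4/3$ and $1$, according to which solutions are unique. The exponent $4/3$ improves on [DU20] even for SDP.

| Cone $\mathcal K$ | Condition | Conclusion | Range |
|---|---|---|---|
| any proper cone | DSC | tight modulus $\omega$ | local |
| $\mathcal K^*$ has a rational barrier | DSC | $p=2$ | local |
| $\mathcal K$ has a rational barrier | SC | $p=2$ | local |
| dual of a hyperbolicity cone; completely positive | DSC | $p=2$ | bounded sets |
| hyperbolicity cone; doubly nonnegative; copositive | SC | $p=2$ | bounded sets |

*Table 1. Summary of the error bounds. DSC and SC are defined in Section 2.1. "Local" means in an explicit ball around $x_\star$, and on every bounded set if the solution is unique.*

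**Paper organization.** Section 2 develops the general bound. Section 3 applies it to error bounds, and Section 4 to sensitivity. Section 5 compares the results with earlier work. The appendices contain two counterexamples.

**Notation.** Vectors carry the Euclidean norm, symmetric matrices the Frobenius norm, and linear maps the operator norm. We write $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$, $\operatorname{ri}$ for relative interior, and $\mathcal K^*$ for the dual cone. The letter $C$ denotes constants that may change from line to line.

## 2 The barrier approach

Section 2.1 states our assumptions. Section 2.2 proves two lemmas and combines them into Theorem 1.

### 2.1 Analytical conditions

The dual of (P) is
$$\text{maximize }\langle b,y\rangle\quad\text{subject to }s=c-\mathcal A^*y\in\mathcal K^*.\tag{D}$$
Let $\mathcal S_\star$ be its set of optimal slacks. We assume *strong duality* throughout: there are feasible $x_\star$ and $(y_\star,s_\star)$ with $\langle x_\star,s_\star\rangle=0$. Put
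$$\mathcal F=\mathcal K\cap s_\star^\perp,\qquad\mathcal V=\operatorname{span}\mathcal F,\qquad\Pi=\mathcal P_{\mathcal V^\perp}.$$
Then $\mathcal X_\star=\{x\in\mathcal F:\mathcal Ax=b\}$.

**Definition 1 (Strict complementarity).** The pair $(x_\star,s_\star)$ satisfies *dual strict complementarity* (DSC) if $x_\star\in\operatorname{ri}\mathcal F$. It satisfies *primal strict complementarity* (PSC) if $s_\star\in\operatorname{ri}(\mathcal K^*\cap x_\star^\perp)$. It satisfies SC if both hold.

The names DSC and PSC follow [DU20]. The two conditions are equivalent for symmetric cones, and both hold generically [DJS17].

**Definition 2 (Barrier).** A *$\nu$-barrier* for a proper cone $\mathcal H$ is a convex $C^3$ function $\Phi$ on $\operatorname{int}\mathcal H$ that tends to $+\infty$ at the boundary and satisfies
$$\Phi(tw)=\Phi(w)-\nu\log t,\qquad|D^3\Phi(w)[h,h,h]|\le2\|h\|_w^3,$$
where $\|h\|_w^2=\langle h,\nabla^2\Phi(w)h\rangle$. The barrier is *rational* if the entries of $\nabla\Phi$ are rational functions whose denominators do not vanish on $\operatorname{int}\mathcal H$.

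Every proper cone has a barrier. For $w\in\operatorname{int}\mathcal H$, the Hessian is positive definite and the following hold [NN94, Chapter 2], [Nes18, Chapter 5].

- (B1) If $\|h\|_w\le1$, then $w+h\in\mathcal H$.
- (B2) If $u\in\mathcal H$, then $\|u\|_w\le\langle-\nabla\Phi(w),u\rangle$. In particular, $-\nabla\Phi(w)\in\mathcal H^*$.
- (B3) $\langle-\nabla\Phi(w),w\rangle=\nu$.

Writing $2h=(w+h)-(w-h)$ and using (B2) and (B3) gives a fourth property.

- (B4) If $w\pm h\in\mathcal H$, then $\|h\|_w\le\nu$.

### 2.2 Defining the barrier approach

#### 2.2.1 From the solution set to the face: linear regularity

Assume DSC. Fix $r>0$ such that $x_\star+h\in\mathcal F$ for all $h\in\mathcal V$ with $\|h\|\le r$. The affine hull of $\mathcal X_\star$ is then $\mathcal M=\{x\in\mathcal V:\mathcal Ax=b\}$.

Let $\gamma$ be the reciprocal of the smallest nonzero singular value of $\mathcal A|_{\mathcal V}$, with $\gamma=0$ if this map vanishes. Set $\kappa=1+\gamma\|\mathcal A\|$. The next lemma is an explicit form of linear regularity [BBL99]. Part (c) uses Robinson's convex combination argument [Rob75].

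**Lemma 1.** Under DSC, the following hold for every $x\in\mathbf E$.

(a) $\operatorname{dist}(x,\mathcal M)\le\kappa\|\Pi x\|+\gamma\|\mathcal Ax-b\|$.

(b) If $\mathcal X_\star$ is a singleton or $\|x-x_\star\|\le r$, then $\operatorname{dist}(x,\mathcal X_\star)=\operatorname{dist}(x,\mathcal M)$.

(c) $\operatorname{dist}(x,\mathcal X_\star)\le(1+\|x-x_\star\|/r)\big(\kappa\operatorname{dist}(x,\mathcal F)+\gamma\|\mathcal Ax-b\|\big)$.

*Proof.* For every $f\in\mathcal V$,
$$\|f-\mathcal P_{\mathcal M}f\|\le\gamma\|\mathcal Af-b\|\le\gamma\|\mathcal Ax-b\|+\gamma\|\mathcal A\|\|x-f\|.\tag{1}$$
Taking $f=\mathcal P_{\mathcal V}x$ proves (a).

If $\mathcal X_\star$ is a singleton, it equals $\mathcal M$. If $\|x-x_\star\|\le r$, then $\|\mathcal P_{\mathcal M}x-x_\star\|\le r$, so $\mathcal P_{\mathcal M}x\in\mathcal X_\star$. This proves (b).

For (c), let $f=\mathcal P_{\mathcal F}x$, $m=\mathcal P_{\mathcal M}f$ and $\eta=\|m-f\|$. If $\eta=0$, then $f\in\mathcal X_\star$ and we are done. Otherwise the point
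$$\hat x=\frac{rm+\eta x_\star}{r+\eta}=\frac r{r+\eta}f+\frac\eta{r+\eta}\Big(x_\star+\frac r\eta(m-f)\Big)$$
lies in $\mathcal M\cap\mathcal F=\mathcal X_\star$. Projections are nonexpansive, so $\|\hat x-m\|\le\eta\|x-x_\star\|/r$. The triangle inequality and (1) finish the proof. ∎

#### 2.2.2 From the face to a ray: the barrier modulus

Fix a $\nu$-barrier $\Psi$ for $\mathcal K^*$ and a point $e\in\operatorname{int}\mathcal K^*$. For $\mu>0$, define
$$\theta(\mu)=\max\{\|\Pi x\|:x\in\mathcal K,\ \langle s_\star+\mu e,x\rangle\le\mu\},$$
$$\omega(\mu)=\mu\,\big\|\Pi\,\nabla^2\Psi(s_\star+\mu e)\,\Pi\big\|^{1/2}.$$
The function $\theta$ is the worst value of the term that Ding and Udell ask about, over normalized points with complementarity error of order $\mu$. The function $\omega$ requires only one eigenvalue computation.

**Lemma 2.** For every proper cone $\mathcal K$, every $s_\star\in\mathcal K^*$ and every $\mu>0$,
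$$\|\Pi x\|\le\omega(\mu)\Big(\langle e,x\rangle+\frac{\langle s_\star,x\rangle}\mu\Big)\qquad(x\in\mathcal K).\tag{2}$$
Moreover, $\theta(\mu)\le\omega(\mu)\le\nu\theta(\mu)$, and $\omega(\mu)\to0$ as $\mu\downarrow0$.

*Proof.* We may assume $\mathcal V\ne\mathbf E$, so that $\theta(\mu)>0$. Let $w=s_\star+\mu e$. Then $\omega(\mu)$ is the maximum of $\mu\|h\|_w$ over unit vectors $h\in\mathcal V^\perp$. Fix such an $h$.

By (B1), $w\pm h/\|h\|_w\in\mathcal K^*$. Hence $|\langle h,x\rangle|\le\|h\|_w\langle w,x\rangle$ for $x\in\mathcal K$. This gives (2) and $\theta\le\omega$.

Conversely, homogeneity gives $|\langle h,x\rangle|\le\theta(\mu)\langle w,x\rangle/\mu$ for all $x\in\mathcal K$. Thus $w\pm\mu h/\theta(\mu)\in\mathcal K^*$, and (B4) yields $\mu\|h\|_w\le\nu\theta(\mu)$.

Finally, the maximizers defining $\theta(\mu)$ lie in the compact set $\{x\in\mathcal K:\langle e,x\rangle\le1\}$. Their limit points as $\mu\downarrow0$ lie in $\mathcal F$, so $\theta(\mu)\to0$. ∎

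#### 2.2.3 The bound for an arbitrary cone

**Theorem 1.** Let $\mathcal K$ be any proper cone and suppose DSC holds. Then, for all $x\in\mathbf E$ and $\mu>0$,
$$\operatorname{dist}(x,\mathcal M)\le\kappa\,\omega(\mu)\Big(\langle e,x_+\rangle+\frac{\langle s_\star,x_+\rangle}\mu\Big)+\kappa\|x_-\|+\gamma\|\mathcal Ax-b\|.\tag{3}$$
The left side equals $\operatorname{dist}(x,\mathcal X_\star)$ if $\mathcal X_\star$ is a singleton or $\|x-x_\star\|\le r$.

The function $\omega$ is optimal for every such triple $(\mathcal K,x_\star,s_\star)$, in the following sense. The program with data $(\mathcal A,b,c)=(\mathcal P_{\mathcal V},x_\star,s_\star)$ has the unique solution $x_\star$. There is $\tau>0$ such that, for every $\mu>0$, this program has a feasible point with
$$\epsilon_{\rm opt}(x)\le\mu\qquad\text{and}\qquad\|x-x_\star\|\ge\tau\omega(\mu)/\nu.$$

*Proof.* For the first part, combine Lemma 1(a,b), inequality (2), and $\|\Pi x\|\le\|\Pi x_+\|+\|x_-\|$.

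In the second part, $s_\star$ is an optimal slack, and the only feasible point in $\mathcal F$ is $x_\star$. Choose $\tau\in(0,1]$ so that $\tau\|u\|\le r$ whenever $u\in\mathcal K$ and $\langle e,u\rangle\le1$. Let $u$ attain $\theta(\mu)$. Then
$$x=x_\star+\tau\Pi u=(x_\star-\tau\mathcal P_{\mathcal V}u)+\tau u$$
belongs to $\mathcal K$ and is feasible. Its objective value is $\tau\langle s_\star,u\rangle\le\mu$, and $\|x-x_\star\|=\tau\theta(\mu)\ge\tau\omega(\mu)/\nu$. ∎

As in [DU20], the complementarity error in (3) is a linear expression in the errors of (ERB):
$$\langle s_\star,x_+\rangle=\epsilon_{\rm opt}(x)-\langle y_\star,\mathcal Ax-b\rangle-\langle s_\star,x_-\rangle.\tag{4}$$

**Example 1.** Let $\mathcal K^*$ be the exponential cone. It has the barrier $-\log\psi-\log v-\log w$, where $\psi(u,v,w)=v\log(w/v)-u$. Take $s_\star=(0,0,1)$ and $e=(-1,1,1)$, so that $\mathcal V$ is the second coordinate axis. Along the ray $s_\star+\mu e$ we have $\psi\sim\mu\log(1/\mu)$. The $uu$ entry of the Hessian is $\psi^{-2}$, and the $ww$ entry is bounded. Hence $\omega(\mu)\sim1/\log(1/\mu)$, which recovers the logarithmic modulus of [LLP23] together with its optimality.

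## 3 Application: error bounds

We now turn to quadratic bounds. We first recall the cones involved.

A homogeneous polynomial $q$ with $q(e)>0$ is *hyperbolic* with respect to $e$ if $t\mapsto q(te-x)$ has only real roots for every $x$. These roots are the *eigenvalues* of $x$. The *hyperbolicity cone* consists of the points whose eigenvalues are all nonnegative. We consider only proper hyperbolicity cones. Each has the rational barrier $-\log q$ [Gül97].

Symmetric cones are hyperbolicity cones. So is the doubly nonnegative cone $\mathrm{DNN}_n$ of positive semidefinite matrices with nonnegative entries. The completely positive cone is $\mathrm{CP}_n=\operatorname{cone}\{vv^\top:v\in\mathbb R^n_+\}$, and its dual is the copositive cone $\mathrm{COP}_n$.

For $s\in\mathcal K^*$, define $\mathcal F$, $\mathcal V$ and $\Pi$ as before, with $s$ in place of $s_\star$. Call $s$ *regular* if $s\in\operatorname{ri}(\mathcal K^*\cap z^\perp)$ for some $z\in\mathcal K$. Under PSC, $s_\star$ is regular. Consider the estimates
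$$\operatorname{dist}(x,\mathcal V)^2\le C\|x\|\langle s,x\rangle\qquad(x\in\mathcal K),\tag{QV}$$
$$\operatorname{dist}(x,\mathcal F)^2\le C\|x\|\langle s,x\rangle\qquad(x\in\mathcal K),\tag{QF}$$
where $C$ depends only on $\mathcal K$ and $s$. The second implies the first.

**Lemma 3.**

1. If $\mathcal K^*$ has a rational barrier, then (QV) holds for every $s\in\mathcal K^*$.
2. If $\mathcal K$ has a rational barrier, then (QV) holds for every regular $s$.
3. If $\mathcal K^*$ is a hyperbolicity cone, or $\mathcal K=\mathrm{CP}_n$, then (QF) holds for every $s\in\mathcal K^*$.
4. If $\mathcal K$ is a hyperbolicity cone, or $\mathcal K=\mathrm{COP}_n$, then (QF) holds for every regular $s$.

The proof occupies Sections 3.1–3.3. We first state its consequence.

**Theorem 2.** Let $\mathcal K$ be a finite product of cones of types 1–4 in Lemma 3. Suppose DSC holds, and PSC holds in each factor of type 2 or 4. There is a constant $C$, depending only on $\mathcal K$ and $s_\star$, such that
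$$R(x)=\kappa\sqrt{C\|x\|\langle s_\star,x_+\rangle}+\kappa\|x_-\|+\gamma\|\mathcal Ax-b\|$$
has the following properties.

(a) If $\mathcal X_\star$ is a singleton or $\|x-x_\star\|\le r$, then $\operatorname{dist}(x,\mathcal X_\star)\le R(x)$.

(b) If every factor is of type 3 or 4, then for all $x\in\mathbf E$,
$$\operatorname{dist}(x,\mathcal X_\star)\le(1+\|x-x_\star\|/r)\,R(x).$$

In particular, (ERB) holds with $p=2$ on bounded subsets of these ranges.

*Proof.* Exposed faces, their spans and their relative interiors split over the factors. So (QV) and (QF) pass to products by summation. Apply them to $x_+$, note that $\|x_+\|\le\|x\|$, and use Lemma 1. The last assertion follows from (4). ∎

Two restrictions in the theorem deserve comment. First, PSC cannot be dropped for types 2 and 4.

**Proposition 1.** For every $m\ge1$, there are programs over $\mathrm{DNN}_{4m+4}$ and over $\mathrm{COP}_{6m+7}$ with the following properties. The feasible set is compact, and DSC and both Slater conditions hold. Yet (ERB) fails on the feasible set for every $p<2^{m+1}$.

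Second, the class of cones with rational barriers is strictly larger than the class of hyperbolicity cones, and (QV) cannot be replaced by (QF) for type 1.

**Proposition 2.** For each integer $m\ge3$, the cone $\mathcal R_m=\{(u,v,w)\in\mathbb R^3_+:uv^{m-1}\ge w^m\}$ has a rational barrier. For $\mathcal K=\mathcal R_m^*$, (QF) fails at a regular $s$. Consequently $\mathcal R_m$ is not a hyperbolicity cone.

The propositions are proved in Appendices A and B.

In the proof of Lemma 3, regularity is used only through the following observation. If $s\in\operatorname{ri}(\mathcal K^*\cap z^\perp)$ and $g\in\mathcal K^*\cap z^\perp$, then $s-g/\beta\in\mathcal K^*$ for some $\beta>0$. Therefore
$$\langle g,x\rangle\le\beta\langle s,x\rangle\qquad(x\in\mathcal K).\tag{5}$$

### 3.1 Cones with a rational barrier

A rational function of $\mu$ that is bounded on $(0,1]$ equals its limit at $0$ plus $O(\mu)$. We use this fact to prove, in cases 1 and 2, that
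$$\|\Pi x\|\le C\sqrt\mu\,\Big(\|x\|+\frac{\langle s,x\rangle}\mu\Big)\qquad(x\in\mathcal K,\ 0<\mu\le1).\tag{6}$$
This implies (QV). Indeed, if $\langle s,x\rangle=0$ then $x\in\mathcal F$. Otherwise take $\mu=\langle s,x\rangle/(\|s\|\|x\|)$.

**Case 1.** Let $\Psi$ be a rational barrier for $\mathcal K^*$. The operator $\mu^2\Pi\nabla^2\Psi(s+\mu e)\Pi$ is rational in $\mu$, and it tends to zero by Lemma 2. Hence $\omega(\mu)^2\le C\mu$ on $(0,1]$, and (2) gives (6).

**Case 2.** The conjugate of a rational barrier need not be rational, so we work along a primal ray. Let $\Phi$ be a rational $\nu$-barrier for $\mathcal K$, and let $s\in\operatorname{ri}(\mathcal K^*\cap z^\perp)$ with $z\in\mathcal K$. Choose $\bar e$ so that the unit ball around $\bar e$ lies in $\mathcal K$. For $0<\mu\le1$, put
$$w=z+\mu\bar e,\qquad g(\mu)=-\mu\nabla\Phi(w),\qquad G(\mu)=\nabla^2\Phi(w)^{-1}.$$
Both $g$ and $G$ are rational in $\mu$.

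*The gradient.* By (B2) and (B3), $g(\mu)\in\mathcal K^*$ and $\langle g(\mu),w\rangle=\nu\mu$. For every unit vector $h$ we have $w-\mu h\in\mathcal K$, so $\langle g(\mu),h\rangle\le\nu$. Thus $g$ is bounded, and $g(\mu)=g_0+O(\mu)$. Passing to the limit shows that $g_0\in\mathcal K^*\cap z^\perp$. Now (B2) and (5) give
$$\|x\|_w\le\frac{\langle g(\mu),x\rangle}\mu\le C\Big(\|x\|+\frac{\langle s,x\rangle}\mu\Big)\qquad(x\in\mathcal K).\tag{7}$$

*The inverse Hessian.* Let $u$ be a unit vector. By (B1), both points $w\pm G(\mu)^{1/2}u$ lie in $\mathcal K$. Their sum $2w$ is bounded. Pairing with a point of $\operatorname{int}\mathcal K^*$ shows that each of them is bounded, uniformly in $u$ and $\mu$. Hence $G(\mu)=G_0+O(\mu)$ with $G_0\succeq0$.

In the limit, $z\pm G_0^{1/2}u\in\mathcal K$. The inner products of these two points with $s$ are nonnegative and sum to zero, so both points lie in $\mathcal F$. It follows that the range of $G_0$ lies in $\mathcal V$.

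Consequently $\langle h,G(\mu)h\rangle\le C\mu$ for every unit vector $h\in\mathcal V^\perp$. The Cauchy–Schwarz inequality gives
$$|\langle h,x\rangle|\le\langle h,G(\mu)h\rangle^{1/2}\|x\|_w\le C\sqrt\mu\,\|x\|_w.$$
Together with (7), this proves (6). ∎

### 3.2 Hyperbolicity cones and their duals

**The cone.** Let $\mathcal K$ be a hyperbolicity cone. By [LRS24, Theorem 1.1], each face $\mathcal F$ has a constant $C_{\mathcal F}$ such that $\operatorname{dist}(v,\mathcal F)\le C_{\mathcal F}\operatorname{dist}(v,\mathcal K)$ for all $v\in\operatorname{span}\mathcal F$. Hence, for $x\in\mathcal K$,
$$\operatorname{dist}(x,\mathcal F)\le\|\Pi x\|+\operatorname{dist}(\mathcal P_{\mathcal V}x,\mathcal F)\le(1+C_{\mathcal F})\|\Pi x\|.$$
Case 2 now gives (QF) for regular $s$.

**The dual cone.** Let $\mathcal K^*$ be the hyperbolicity cone of $q$ with respect to $e$, normalized by $q(e)=1$. We may assume $s\ne0$. Since $\mathcal K^*$ is pointed, $s$ has a positive eigenvalue. Let $\lambda$ be the smallest one. With $L=1/\operatorname{dist}(e,\partial\mathcal K^*)$, the eigenvalues of any $h$ are at most $L\|h\|$ in absolute value. We claim that
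$$s+h+\frac{2L^2\|h\|^2}\lambda\,e\in\mathcal K^*\qquad\text{for all }h\in\mathcal F^*=\operatorname{cl}(\mathcal K^*+\mathbb Rs).\tag{8}$$

By continuity, it suffices to treat $h\in\mathcal K^*+\mathbb Rs$. The Helton–Vinnikov theorem [HV07, LPR05] provides real symmetric matrices $S,H$ with
$$q(t_0e+t_1s+t_2h)=\det(t_0I+t_1S+t_2H).$$
So $t_0e+t_1s+t_2h$ and $t_0I+t_1S+t_2H$ have the same eigenvalues. In particular, $S\succeq0$ has smallest positive eigenvalue $\lambda$, and the spectral norm $\eta$ of $H$ is at most $L\|h\|$. Also $H+tS\succeq0$ for some $t$, so $H$ is positive semidefinite on $\ker S$.

It is enough to show that $S+H\succeq-(2\eta^2/\lambda)I$. This is clear if $\eta\ge\lambda/2$. Otherwise, for $u\in\operatorname{range}S$ and $v\in\ker S$,
$$(u+v)^\top(S+H)(u+v)\ge\frac\lambda2\|u\|^2-2\eta\|u\|\|v\|\ge-\frac{2\eta^2}\lambda\|v\|^2.$$
This proves (8).

Now let $0\ne x\in\mathcal K$ and $d=\operatorname{dist}(x,\mathcal F)$. For $t>0$, the vector $h=t(\mathcal P_{\mathcal F}x-x)$ lies in $\mathcal F^*$, and $\langle h,x\rangle=-td^2$. Pairing (8) with $x$ gives
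$$0\le\langle s,x\rangle-td^2+\frac{2L^2}\lambda t^2d^2\langle e,x\rangle.$$
The choice $t=\lambda/(4L^2\langle e,x\rangle)$ yields
$$\operatorname{dist}(x,\mathcal F)^2\le\frac{8L^2}\lambda\langle e,x\rangle\langle s,x\rangle,$$
which is (QF). ∎

### 3.3 Completely positive and copositive cones

Let $X$ be copositive and $u\ge0$. The quadratic $u^\top Xu+2t(Xu)_j+t^2X_{jj}$ is nonnegative for $t\ge0$, so
$$(Xu)_j\ge-\sqrt{X_{jj}\,u^\top Xu}.\tag{9}$$
A *zero* of a copositive matrix $Z$ is a nonzero $u\ge0$ with $u^\top Zu=0$. By (9), every zero satisfies $Zu\ge0$. The next lemma adapts the decomposition into minimal zeros used in [DH16].

**Lemma 4.** Let $Z$ be copositive. Let $U$ be a finite set of unit zeros of $Z$ such that every support of a zero occurs in $U$. There is $\alpha>0$ such that every $v\ge0$ can be written as
$$v=\sum_{u\in U}a_uu+w,\qquad a_u\ge0,\quad w\ge0,\quad w^\top Zw\ge\alpha\|w\|^2.$$

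*Proof.* Start from $w=v$. While the support of $w$ contains the support of some $u\in U$, subtract the largest multiple of $u$ that keeps $w\ge0$. Each step shrinks the support, so the process stops. The final support contains no support of a zero. The nonnegative unit vectors with this property form a compact set on which $w^\top Zw>0$. ∎

**The completely positive cone.** Let $S\in\mathrm{COP}_n$, and apply Lemma 4 with $Z=S$. Let $\beta$ be the smallest positive value of $u^\top Su'$ over $u,u'\in U$, with $\beta=1$ if there is none.

Decompose $v\ge0$ as in the lemma, and put $\epsilon=v^\top Sv$. Every term in the expansion of $v^\top Sv$ is nonnegative. Hence
$$\alpha\|w\|^2\le\epsilon,\qquad a_ua_{u'}\,u^\top Su'\le\epsilon\quad(u,u'\in U).$$
Let $\bar v$ be the sum of the terms $a_uu$ with $\beta a_u^2>\epsilon$. Any two retained vectors satisfy $u^\top Su'=0$, so $\bar v^\top S\bar v=0$. Moreover,
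$$0\le\bar v\le v,\qquad\|v-\bar v\|\le C_0\sqrt\epsilon,\qquad C_0=\alpha^{-1/2}+|U|\beta^{-1/2}.$$
(A square-root bound of this kind for vectors is known; see [LS00].)

Now let $X=\sum_iv_iv_i^\top$ with $v_i\ge0$. The matrix $\bar X=\sum_i\bar v_i\bar v_i^\top$ lies in $\mathcal F$. By Cauchy–Schwarz,
$$\|X-\bar X\|\le2\sum_i\|v_i\|\|v_i-\bar v_i\|\le2C_0\sqrt{\operatorname{tr}(X)\langle S,X\rangle}.$$
This proves (QF).

**The copositive cone.** Let $S\in\operatorname{ri}(\mathrm{CP}_n\cap Z^\perp)$ with $Z$ copositive. The nonzero vectors in a completely positive factorization of $S$ are zeros of $Z$. So we can choose $U$ in Lemma 4 with $S\in\operatorname{cone}\{uu^\top:u\in U\}$. Define the polyhedral cone
$$\mathcal Q=\{Y=Y^\top:\ Yu\ge0\text{ and }u^\top Yu=0\text{ for all }u\in U\}.$$
Then $Z\in\mathcal Q\subset S^\perp$.

Let $X$ be copositive, and put $\eta=\sqrt{\|X\|\langle S,X\rangle}$. By (5), every $u\in U$ satisfies $0\le u^\top Xu\le C\langle S,X\rangle$. By (9) and the inequality $\langle S,X\rangle\le\|S\|^{1/2}\eta$, the matrix $X$ violates each constraint of $\mathcal Q$ by at most $C\eta$.

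Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. So there is $Y\in\mathcal Q$ with $\zeta:=\|X-Y\|\le C\eta$.

Set $\bar X=Y+(\zeta/\alpha)Z\in\mathcal Q$. Given $v\ge0$, write $v=\hat u+w$ as in Lemma 4, where $\hat u=\sum a_uu$. Since $\bar X\hat u\ge0$,
$$v^\top\bar Xv=(\hat u+2w)^\top\bar X\hat u+w^\top\bar Xw\ge w^\top Xw-\zeta\|w\|^2+\zeta\|w\|^2\ge0.$$
Thus $\bar X$ is copositive, so $\bar X\in\mathcal F$. Also $\|X-\bar X\|\le C\eta$. This proves (QF) and completes the proof of Lemma 3. ∎

## 4 Application: sensitivity of solution

Substituting a perturbed solution into (ERB) gives $p'=p$ [DU20, Theorem 2]. Our classes of cones are closed under duality, so we can use the primal and dual error bounds together. This gives better exponents.

**Theorem 3.** Suppose that SC and both Slater conditions hold and that $\mathcal A$ is surjective. Let $\mathcal K$ be a finite product of cones of types 3 and 4. For all small $\delta$, the perturbed program has a solution, and every solution $x'$ satisfies
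$$\operatorname{dist}(x',\mathcal X_\star)\le\begin{cases}C\delta^{1/2}&\text{in general},\\ C\delta^{3/4}&\text{if }\mathcal S_\star\text{ is a singleton},\\ C\delta&\text{if }\mathcal X_\star\text{ and }\mathcal S_\star\text{ are singletons}.\end{cases}$$
The last bound also holds if factors of types 1 and 2 are allowed. All three exponents are optimal for $3\times3$ SDP. The first is optimal even when $\mathcal X_\star$ is a singleton.

*Proof.* **Boundedness.** Let $x_0$ and $(y_0,s_0)$ be strictly feasible. For small $\delta$, the map $\mathcal A'$ is surjective and its pseudoinverse is uniformly bounded. The points
$$x_0'=x_0+(\mathcal A')^\dagger(b'-\mathcal A'x_0),\qquad s_0'=c'-(\mathcal A')^*y_0$$
are within $O(\delta)$ of $x_0$ and $s_0$. So they are strictly feasible for the perturbed problems. By conic duality, both perturbed problems are solvable, and any solutions $x'$ and $(y',s')$ satisfy $\langle x',s'\rangle=0$.

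From $\langle x'-x_0',s'-s_0'\rangle=0$ we get
$$\langle x',s_0'\rangle+\langle x_0',s'\rangle=\langle x_0',s_0'\rangle.$$
Hence $x'$ and $s'$ are uniformly bounded, and so is $y'$. With $\mathcal N=\ker\mathcal A$, it follows that
$$\|\mathcal Ax'-b\|\le C\delta,\qquad\|\mathcal P_{\mathcal N}(s'-c)\|\le C\delta.\tag{10}$$

**Two inequalities.** The set $\mathcal S_\star$ is the solution set of the standard form program
$$\text{minimize }\langle x_\star,s\rangle\quad\text{subject to }\mathcal P_{\mathcal N}s=\mathcal P_{\mathcal N}c,\ s\in\mathcal K^*.\tag{11}$$
This program has optimal slack $x_\star$ and satisfies SC. Put $a=\operatorname{dist}(x',\mathcal X_\star)$ and $d=\operatorname{dist}(s',\mathcal S_\star)$. Apply Theorem 2(b) to (P) and to (11), or Theorem 2(a) if both solution sets are singletons. With (10), this gives
$$a^2\le C(\langle s_\star,x'\rangle+\delta^2),\qquad d^2\le C(\langle x_\star,s'\rangle+\delta^2).\tag{12}$$

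Next, let $\hat x\in\mathcal X_\star$. By (10), the component of $x'-\hat x$ in $\mathcal N^\perp$ is $O(\delta)$. So is the component of $s'-s_\star$ in $\mathcal N$. Since $\langle x',s'\rangle=\langle\hat x,s_\star\rangle=0$,
$$\langle s_\star,x'\rangle+\langle\hat x,s'\rangle=-\langle x'-\hat x,s'-s_\star\rangle\le C\delta\big(\|x'-\hat x\|+\|s'-s_\star\|\big).\tag{13}$$
Both terms on the left are nonnegative.

**The three bounds.** Taking $\hat x=x_\star$ in (13), and using (12) and boundedness, gives $a^2+d^2\le C\delta$.

If $\mathcal S_\star$ is a singleton, take $\hat x=\mathcal P_{\mathcal X_\star}x'$. Then $a^2\le C\delta(a+d+\delta)$, which is at most $C\delta^{3/2}$ by the first bound.

If both sets are singletons, then (12) and (13) give $a^2+d^2\le C\delta(a+d+\delta)$. Hence $a+d\le C\delta$.

**Sharpness.** Let $E_{ij}$ denote the $3\times3$ matrix units, and consider
$$\text{minimize }X_{33}\quad\text{subject to }X_{11}+X_{22}=1,\ X_{23}=0,\ X\succeq0.$$
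Both Slater conditions hold. The only optimal slack is $E_{33}$, and it is strictly complementary to $X_\star=\operatorname{diag}(\frac12,\frac12,0)$.

For small $t>0$, put
$$v=(1,t,t^3)^\top,\qquad u=(-t,1,0)^\top,\qquad w=(0,-t^2,1)^\top.$$
Change the second right-hand side to $t^4/(1+t^2)$ and the cost to $c'=E_{33}+t^4(E_{22}+uu^\top)$. Then $\delta=\Theta(t^4)$. The matrices
$$X'=\frac{vv^\top}{1+t^2},\qquad S'=c'-t^2(E_{23}+E_{32})=ww^\top+t^4uu^\top$$
are primal and dual feasible, and $\ker S'=\mathbb Rv$. So $X'$ is the unique perturbed solution. Every point of $\mathcal X_\star$ has $X_{13}=0$. Therefore
$$\operatorname{dist}(X',\mathcal X_\star)\ge\frac{t^3}{1+t^2}=\Theta(\delta^{3/4}).$$

The optimal slack $S'$ is also unique. Any other would differ from it by a matrix $\alpha(E_{11}+E_{22})+\beta(E_{23}+E_{32})$ that annihilates $v$, and this forces $\alpha=\beta=0$.

Now regard (11) as the primal problem. The same perturbation changes its right-hand side by $O(t^4)$ and adds $\frac{t^4}{1+t^2}(E_{23}+E_{32})$ to its cost. Its unique solution moves from $E_{33}$ to $S'$, a distance of at least $t^2$. So the exponent $1/2$ is optimal.

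Finally, scaling $b$ scales the solution, so the exponent $1$ is optimal. ∎

## 5 Discussion

We close by comparing these results with the literature.

**Error bound.** Hoffman [Hof52] proved $p=1$ for LP. Sturm [Stu00] proved $p=2$ for strictly complementary SDP. Lourenço [Lou21] introduced facial residual functions, computed them for symmetric cones, and derived bounds for the doubly nonnegative cone. These functions have since been computed for one family at a time, including exponential cones [LLP23], $p$-cones [LLP21] and log-determinant cones [LLLP24]. Explicit constants for semidefinite feasibility are studied in [NLL26].

Lemma 2 gives one tight formula for the distance to the span of an exposed face of any cone. It rests on the classical rounding property of Dikin ellipsoids [NN94]. Xiong and Freund [XF24] use that property on the central path to control level sets.

The work closest to Theorem 2 is that of Ding, Lu and Yang [DLY26]. They call (QF), restricted to compact sets, *quadratic facial violation*. They verify it for standard polyhedral and symmetric cones and for certain faces of exponential and power cones. They also show that this property for both complementary faces, together with SC, implies local linear convergence of PDHG and ADMM. Lemma 3 verifies their hypothesis at every strictly complementary pair of a hyperbolic, copositive or completely positive program.

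For spectrahedral cones such as $\mathrm{DNN}_n$, and for their duals, Lemma 3 can also be obtained by lifting to SDP. According to the recent preprint [Ope26], some hyperbolicity cones have no semidefinite lift, so that route is unavailable in general. Related local estimates are known for $C^2$-cone reducible sets [LSP17]. We make no reducibility assumption.

**Sensitivity of solution.** For SDP with unique, strictly complementary primal and dual solutions, $p'=1$ is due to Nayakkankuppam and Overton [NO99]. See [DSZ17] for $C^2$-cone reducible problems. Square-root behavior of SDP solutions is also well known [BS00], and [DU20] gives $p'=2$ without uniqueness. Theorem 3 extends these two exponents to the cones above. We have not found the intermediate exponent $p'=4/3$ in the literature, even for SDP.

**Open questions.** We do not determine whether (QF) holds at regular slacks for every cone with a rational barrier. Proposition 2 rules this out only for the dual cones. Also, the constant $C$ in Section 3.1 comes from a Taylor expansion. It would be useful to bound it in terms of the degree of the barrier and the geometry of $(x_\star,s_\star)$.

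## Appendix A. Proof of Proposition 1

We encode a chain of squarings, in the spirit of Sturm's example [Stu00], in a single slack matrix.

**A chain of unit vectors.** Let $f_0,f_1$ be an orthonormal basis of $\mathbb R^2$, with indices read modulo 2. For small $t\ge0$, define small angles by $\phi_1=t$ and $\sin\phi_{k+1}=1-\cos\phi_k$. Put
$$d_k^\pm=\cos\phi_k\,f_k\pm\sin\phi_k\,f_{k+1}\qquad(1\le k\le m).$$
Let $G(t)$ be the Gram matrix of the $N=2m+2$ unit vectors $f_0,f_1,d_k^\pm$. Let $a_1,\dots,a_m\in\mathbb R^N$ be the coefficient vectors of the combinations
$$d_k^++d_k^-+d_{k+1}^+-d_{k+1}^--2f_k\quad(k<m),\qquad d_m^++d_m^--2f_m.$$
Set $Q=\sum_ka_ka_k^\top$. The first $m-1$ combinations vanish, and the last has norm $2(1-\cos\phi_m)=\Theta(t^{2^m})$. Let $\ell$ be the linear functional of a Gram matrix given by $\langle d_1^+-d_1^-,f_0\rangle$. Then
$$\langle Q,G(t)\rangle=\Theta(t^{2^{m+1}}),\qquad\ell(G(t))=2\sin t.\tag{14}$$

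On the other hand, for any $G\succeq0$ with constant diagonal,
$$\langle Q,G\rangle=0\quad\Longrightarrow\quad\ell(G)=0.\tag{15}$$
Indeed, the Gram vectors of such a $G$ have equal lengths, and all $m$ combinations vanish. The last combination and the parallelogram law give $d_m^+=d_m^-$. Downward induction then gives $d_1^+=d_1^-$.

**Reduction.** For each of the two cones, we construct $S\in\mathcal K^*$, a continuous curve $X(t)\in\mathcal K\setminus\{0\}$ and a linear map $\Gamma$ such that:

1. $\Gamma(X(t))=G(t)$ and $\langle S,X(t)\rangle=\langle Q,G(t)\rangle$;
2. $\ell\circ\Gamma$ vanishes on $\mathcal F=\mathcal K\cap S^\perp$.

Given these, fix $E\in\operatorname{int}\mathcal K^*$ and minimize $\langle S,X\rangle$ over the compact set $\{X\in\mathcal K:\langle E,X\rangle=1\}$. Both Slater conditions hold. Since $X(0)\in\mathcal F$, the value is zero and $S$ is an optimal slack. The solution set is a base of $\mathcal F$, so DSC holds.

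By (14), the feasible point $X(t)/\langle E,X(t)\rangle$ has suboptimality $\Theta(t^{2^{m+1}})$. By property 2, its distance to $\mathcal X_\star$ is at least a constant times $t$. So (ERB) requires $p\ge2^{m+1}$.

**The doubly nonnegative cone.** Let $J$ be the $N\times N$ matrix of ones, and put
$$X(t)=\begin{pmatrix}J+G(t)&J-G(t)\\J-G(t)&J+G(t)\end{pmatrix}\in\mathrm{DNN}_{2N}.$$
For a general $X\in\mathrm{DNN}_{2N}$ with Gram vectors $v_j^+,v_j^-$ ($1\le j\le N$), put $g_j=(v_j^++v_j^-)/2$ and $h_j=(v_j^+-v_j^-)/2$. Let $\Gamma(X)$ be the Gram matrix of the $h_j$, and define $S$ by
$$\langle S,X\rangle=\langle Q,\Gamma(X)\rangle+\sum_j\|g_j-g_1\|^2+\sum_j\langle v_j^+,v_j^-\rangle.$$
Each term is linear in $X$ and nonnegative on the cone. Property 1 follows by substitution. If all terms vanish, then $\|h_j\|=\|g_j\|=\|g_1\|$ for every $j$, and (15) gives property 2.

**The copositive cone.** Use the $3N+1$ indices $0$ and $j^+,j^-,j^\circ$ ($1\le j\le N$). Let $B$ be the set of all $j^+$ and $j^-$. Call the pairs $\{j^+,j^\circ\}$ and $\{j^\circ,0\}$ *links*. Define $X(t)$ to equal
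$$\begin{pmatrix}G(t)&-G(t)\\-G(t)&G(t)\end{pmatrix}$$
on $B\times B$, to equal $-1$ at the off-diagonal entries of each link, and to equal $1$ elsewhere. Filling with ones is the completion used in [HJR05].

To check copositivity, take a minimizer of the quadratic form on the simplex with smallest support. Suppose its support contains $i\ne j$ with $X(t)_{ij}=1$. The form is then affine under a transfer of mass between $i$ and $j$, so the support could be reduced. Hence the support lies in $B$ or in one link. On each of these sets $X(t)$ is positive semidefinite, so the minimum is nonnegative.

Let $\Gamma(X)$ be the principal submatrix on the indices $j^+$. Let $S=\sum uu^\top$, where $u$ runs over:

- the indicator vectors of $B$, of each link, and of each pair $\{j^+,j^-\}$;
- for each $k$, the vector that carries the positive part of $a_k$ on the indices $j^+$ and the positive part of $-a_k$ on the indices $j^-$.

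Then $S$ is completely positive, and property 1 follows by substitution.

If $X\in\mathcal F$, each listed $u$ is a zero of $X$. Perturbing $u$ within its support shows that the principal submatrix on that support is positive semidefinite and annihilates $u$. The links and pairs therefore force all diagonal entries of $X$ to be equal. The block on $B$ is a Gram matrix whose vectors satisfy $v_j^-=-v_j^+$. The remaining zeros then give $\langle Q,\Gamma(X)\rangle=0$, and (15) yields property 2. ∎

## Appendix B. Proof of Proposition 2

**The barrier.** Put $g=u^{1/m}v^{1-1/m}$ and $\sigma=\sum_{i=0}^{m-1}g^iw^{m-1-i}$, so that $uv^{m-1}-w^m=(g-w)\sigma$. The function $-\log(g-w)-\log u-\log v$ is a self-concordant barrier on $\{u,v>0,\ g>w\}$ [Nes18, Section 5.4.7]. Hence $\Phi_1=-\log(g-w)-\log(uvw)$ is self-concordant on $\operatorname{int}\mathcal R_m$.

For a direction $h$, let $\rho^2=(h_1/u)^2+(h_2/v)^2+(h_3/w)^2$. The function $\sigma$ is a sum of positive monomials with real exponents. So its $k$th derivative in the direction $h$ is at most $C\sigma\rho^k$ in absolute value, for $k\le3$. It follows that the $k$th derivative of $\log\sigma$ is bounded by $C_m\rho^k$, for a constant $C_m$.

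Thus $\Phi_2=-\log\sigma-M\log(uvw)$ satisfies
$$D^2\Phi_2[h,h]\ge(M-C_m)\rho^2,\qquad|D^3\Phi_2[h,h,h]|\le(2M+C_m)\rho^3.$$
For large $M$ it is convex and self-concordant. So is the sum
$$\Phi_1+\Phi_2=-\log(uv^{m-1}-w^m)-(M+1)\log(uvw).$$
This function is logarithmically homogeneous and tends to $+\infty$ at the boundary. It is therefore a rational barrier for $\mathcal R_m$.

**Failure of (QF).** Let $\mathcal K=\mathcal R_m^*$ and $s=(1,0,0)$. The projection of $\mathcal R_m$ onto its last two coordinates is dense in $\mathbb R^2_+$, so $\mathcal F=\{0\}\times\mathbb R^2_+$. For $z=(0,1,1)$, the face $\mathcal R_m\cap z^\perp$ is the ray through $s$. Hence $s$ is regular.

For $t>0$ and $(u,v,w)\in\mathcal R_m$, the AM–GM inequality gives $t^mu+(m-1)v\ge mtw$. Therefore $x(t)=(t^m,\,m-1,\,-mt)$ lies in $\mathcal K$. We have $\langle s,x(t)\rangle=t^m$ and $\operatorname{dist}(x(t),\mathcal F)\ge mt$. Letting $t\downarrow0$ contradicts (QF) for $m\ge3$. By case 3 of Lemma 3, $\mathcal R_m$ is not a hyperbolicity cone. ∎
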